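# Secrecy Capacity of Binary-Input Intersymbol Interference Wiretap Channels Under Role Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersymbol interference (ISI) wiretap channel can have positive secrecy capacity both before and after the legitimate receiver and the eavesdropper exchange roles. We ask how large these two capacities can be together, for BPSK inputs, finite impulse responses, and independent white Gaussian noises. Their sum is at most 1.5 bits. If one is within $\epsilon$ of one bit, the other is $O(\sqrt\epsilon)$. Markov sources attain this order on suitable channels with long memory, so the sum can exceed one bit. We then let each of $k$ receivers, with memory at most $m$, take its turn as the legitimate receiver while the others pool their observations. The supremum over channels of the sum of the $k$ secrecy capacities is $(\frac12+o(1))\log\kappa$ as $\kappa=\min\{k,m+1\}\to\infty$. The upper bound comes from the binary adder channel. The matching construction uses channel prefixing, in the form of a one-bit dither whose filtered error has any prescribed number of nearly signal-independent moments.

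**Index Terms:** intersymbol interference, wiretap channel, secrecy capacity, Markov source, binary adder channel, dither.

## I. Introduction

### A. Motivation

Nouri, Asvadi, Chen, and Vontobel [1] optimize Markov sources at the input of ISI wiretap channels (ISI-WTCs), over which Alice sends a message to Bob while hiding it from Eve. Their two examples use the same pair of transfer polynomials, with Bob's and Eve's interchanged, and both yield positive secure rates. As they observe, a memoryless Gaussian wiretap channel cannot support secrecy in both directions. With ISI, each receiver can be the stronger one on part of the spectrum.

How much secrecy can one pair of channels support in the two directions? The binary alphabet limits each direction to one bit. It does not limit the total to one bit, because Alice uses a different code for each direction.

For general binary-input finite-state channels there is essentially no trade-off. Suppose that a short header in each long block selects the only receiver that hears the block. Then every receiver has a secrecy capacity close to one bit, however many receivers there are. We show that the linearity of ISI channels forces a trade-off, and we determine it in two asymptotic regimes.

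### B. Background, Related Works, and Contributions

Achievable rates and codes for a given finite-input ISI-WTC are studied in [1], [2], and finite-alphabet multi-antenna wiretap channels in [3]. Broadcasting two confidential messages [4] is a different problem: both messages share one input, so their rates add up to at most one bit. We know of no earlier trade-off between the secrecy capacity of an ISI-WTC and that of its reversal.

The closest results concern subset sums. Austrin *et al.* [5, Prop. 4.2] relate the largest fiber and the range of a linear form on $\{0,1\}^n$ to codes for the binary adder channel. Nederlof *et al.* [6] introduced the device of adding several copies of the fiber. With it, Jain, Sah, and Sawhney [7] proved that a fiber of size $2^{(1-\epsilon)n}$ forces a range of size $2^{O(\sqrt\epsilon n)}$, and they conjectured an exponent linear in $\epsilon$. Our upper bounds are entropy versions of these ideas that allow for noise.

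Dithers that make the moments of a quantization error independent of the signal are classical for multilevel quantizers [8], [9]. For a one-bit quantizer the mean of the output fixes its variance, which is a known obstruction [10]. We get around it with a spectral null shared by all receivers.

Our results, all for BPSK inputs and white Gaussian noise, are as follows.

- Bob's secrecy capacity and Eve's BPSK capacity add up to at most 1.5 bits. More generally, the secrecy capacities of $k$ receivers, each against the coalition of the others, add up to at most the sum capacity of the $k$-user binary adder channel (Proposition 1).
- If one direction has secrecy capacity at least $\log2-\epsilon$ nats, the reverse direction has at most $2\sqrt{\epsilon\log 2}$ (Proposition 2). For small $\epsilon$, Markov sources achieve $\log2-\epsilon$ and $\sqrt\epsilon/40$ on a channel whose memory depends on $\epsilon$ (Proposition 3).
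- For $k$ receivers of memory at most $m$, the supremum of the total is $(\frac12+o(1))\log\min\{k,m+1\}$ as this minimum grows (Proposition 4). The lower bound uses channel prefixing.

### C. Paper Organization

Section II sets up the model, and Section III proves the upper bounds. Section IV constructs the channels that give the lower bounds, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

Logarithms are natural, so one bit is $\log 2$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For an even function $f$, the real $n\times n$ circulant matrix with eigenvalues $f(2\pi j/n)$ is $\mathbf C_n(f)$. The symbols $\mathbf N,\mathbf N_1,\mathbf N_2,\dots$ denote standard Gaussian vectors, independent of each other and of all inputs. Differential entropy is $h$, relative entropy is $\mathrm{KL}$, and "i.u.d." means independent and uniformly distributed.

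The entropy of the binomial distribution with parameters $k$ and $1/2$ is $B_k$. It increases with $k$, and
$$B_1=\log2,\qquad B_2=\tfrac32\log2,\qquad B_k=\tfrac12\log k+O(1).$$

## II. Preliminaries

### A. Channel Model

Alice sends $X_t\in\{+1,-1\}$, with $X_t=+1$ for $t\le0$. An ISI channel with real transfer polynomial $g(D)=\sum_{j=0}^m g_jD^j$ outputs $\sum_jg_jX_{t-j}$ plus white Gaussian noise of variance one. The signal-to-noise ratio is absorbed into the taps.

**Definition 1.** A *receiver* observes finitely many ISI channels with independent noises. Its *spectrum* is $S(\omega)=\sum_g|g(e^{i\omega})|^2$, summed over these channels. The set of nonnegative even trigonometric polynomials of degree at most $m$ is $\mathcal P_m$. □

A channel with complex taps, as in [1], is a receiver with two real channels. Different receivers have independent noises, so the spectrum of a coalition is the sum of its members' spectra. By the Fejér–Riesz theorem, every $S\in\mathcal P_m$ is the spectrum of a single real channel of memory at most $m$.

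We use two elementary facts about Gaussian channels.

**(G1)** If $\mathbf G^{\mathsf T}\mathbf G\preceq\mathbf G'^{\mathsf T}\mathbf G'$, then $\mathbf G\mathbf X+\mathbf N$ is a degraded version of $\mathbf G'\mathbf X+\mathbf N$. Indeed, $\mathbf G=\mathbf K\mathbf G'$ for a contraction $\mathbf K$, and one can apply $\mathbf K$ and add the missing noise.

**(G2)** $I(\mathbf X;\mathbf G\mathbf X+\mathbf N)\le\frac12\mathbb E\|\mathbf G\mathbf X\|^2$.

### B. Secure Rates

**Definition 2.** Let Bob have spectrum $S$ and Eve spectrum $S'$.

- The *secrecy capacity* $C_{\mathrm s}(S,S')$ is defined as in [1]. The encoder is stochastic and the message is uniform. Bob's error probability must vanish, and so must the variational distance between the joint law of the message and Eve's observation and the product of their marginals.
- The *BPSK capacity* is $C(S)=C_{\mathrm s}(S,0)$.
- The *secure rate* of a stationary source is Bob's information rate minus Eve's.
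- $C_{\mathrm M}(S,S')$ is the supremum of the positive part of the secure rate over ergodic aperiodic Markov sources of finite order. It is the constrained secrecy capacity of [1] with the order left free. □

By [1, Prop. 1], $C_{\mathrm M}\le C_{\mathrm s}$. The next lemma collects standard facts, and also shows that these quantities depend only on the spectra. For $\mathbf X\in\{\pm1\}^n$, put $\mathbf Y_S=\mathbf C_n(\sqrt S)\mathbf X+\mathbf N$.

**Lemma 1.**

(a) With the supremum taken over all joint laws of $\mathbf X$ and an auxiliary (prefix) variable $V$,
$$C_{\mathrm s}(S,S')=\lim_{n\to\infty}\frac1n\sup\big(I(V;\mathbf Y_S)-I(V;\mathbf Y_{S'})\big).$$

(b) $C_{\mathrm s}(S,S')$ is nonincreasing in $S'$, and it vanishes if $S\le S'$ everywhere.

(c) The secure rate of every stationary source is at most $C_{\mathrm M}(S,S')$.

*Proof:* See Appendix A. ∎

**Definition 3.** The *largest total secrecy capacity* of $k$ receivers with memory at most $m$ is
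$$\Sigma(k,m)=\sup_{S_1,\dots,S_k\in\mathcal P_m}\ \sum_{i=1}^kC_{\mathrm s}\Big(S_i,\sum_{j\ne i}S_j\Big).\qquad\square$$

## III. Upper Bounds on the Secure Rates

The inputs for different receivers are never transmitted together, but we may still add them and pass the sum through the channel.

A sum of $k$ independent Bernoulli variables, with arbitrary parameters, has entropy at most $B_k$ [11]. This is the sum capacity of the binary adder channel [12]. Hence, for independent $\mathbf X_i\in\{\pm1\}^n$,
$$H(\mathbf X_1+\dots+\mathbf X_k)\le nB_k.\tag{1}$$
We also use that, for a Markov chain $V\to\mathbf X\to(\mathbf Y,\mathbf Z)$,
$$I(V;\mathbf Y)-I(V;\mathbf Z)\le I(V;\mathbf Y|\mathbf Z)\le I(\mathbf X;\mathbf Y|\mathbf Z)\le H(\mathbf X|\mathbf Z).\tag{2}$$

### A. The Adder Bound

**Proposition 1.** For all spectra $S_1,\dots,S_k$,
$$\sum_{i=1}^kC_{\mathrm s}(S_i,S_1+\dots+S_{i-1})\le B_k.\tag{3}$$
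Moreover, $\Sigma(k,m)\le B_{\min\{k,m+1\}}$.

*Proof:* Let $\mathbf G_i=\mathbf C_n(\sqrt{S_i})$. Take independent inputs $\mathbf X_1,\dots,\mathbf X_k$ with arbitrary laws, and put $\mathbf T=\sum_i\mathbf X_i$ and $\mathbf W_i=\mathbf G_i\mathbf T+\mathbf N_i$. Conditioning on all inputs other than $\mathbf X_i$ and subtracting their contributions gives
$$h(\mathbf W_i|\mathbf W_1,\dots,\mathbf W_{i-1})-h(\mathbf N_i)\ge I\big(\mathbf X_i;\mathbf G_i\mathbf X_i+\mathbf N_i\,\big|\,(\mathbf G_j\mathbf X_i+\mathbf N_j)_{j<i}\big).$$
The left sides add up to $I(\mathbf T;\mathbf W_1,\dots,\mathbf W_k)$, which is at most $nB_k$ by (1). By (G1), the conditioning on the right is equivalent to a receiver with spectrum $S_1+\dots+S_{i-1}$. Each input law can be optimized separately, so (2) and Lemma 1(a) give (3).

For the second claim, let $\mathcal I$ index the positive terms in Definition 3. By Lemma 1(b), each $i\in\mathcal I$ has a frequency $\omega_i$ with $S_i(\omega_i)>\sum_{j\ne i}S_j(\omega_i)$. The matrix $(S_j(\omega_i))_{i,j\in\mathcal I}$ is strictly diagonally dominant, hence invertible. The spectra $S_j$, $j\in\mathcal I$, are therefore linearly independent, and $|\mathcal I|\le m+1$. Apply (3) to these spectra and use the monotonicity in Lemma 1(b). ∎

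For $k=2$, inequality (3) says that $C(S')+C_{\mathrm s}(S,S')\le1.5$ bits. In particular, the secrecy capacities of an ISI-WTC and its reversal add up to at most 1.5 bits.

### B. The Square-Root Bound

Near one bit, the restriction is much stronger.

**Proposition 2.** Suppose that $C_{\mathrm s}(S,S')\ge\log2-\epsilon$, where $0<\epsilon\le\log2$. Then
$$C_{\mathrm s}(S',S)\le C(S')\le\min_{j\ge1}\,\big(j\epsilon+B_{j+1}-B_j\big)\le2\sqrt{\epsilon\log2}.$$

*Proof:* The first inequality is Lemma 1(b). Let $\mathbf G=\mathbf C_n(\sqrt{S'})$. By (2), there are inputs with
$$H(\mathbf X|\mathbf G\mathbf X+\mathbf N)\ge n(\log2-\epsilon)-o(n).$$
Multiplying $\mathbf X$ by an independent uniform sign preserves this inequality, as one sees by conditioning on the sign. So we may assume that each coordinate is uniform.

Let $\mathbf X_1,\dots,\mathbf X_j$ be independent copies of $\mathbf X$ with sum $\mathbf T$, and let $\mathbf W=\mathbf G\mathbf T+\mathbf N$. Then
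$$H(\mathbf X_1,\dots,\mathbf X_j|\mathbf W)\ge jH(\mathbf X|\mathbf G\mathbf X+\mathbf N),\qquad H(\mathbf X_1,\dots,\mathbf X_j|\mathbf T)\le n(j\log2-B_j).$$
The first bound follows from the chain rule by conditioning each copy on all the others. The second follows by treating the $n$ coordinates separately. Together they give
$$H(\mathbf T|\mathbf W)\ge n(B_j-j\epsilon)-o(n).$$

Let $\mathbf X'$ be any further independent input, and put $\mathbf W'=\mathbf G(\mathbf T+\mathbf X')+\mathbf N$. By (1),
$$nB_{j+1}\ge I(\mathbf T+\mathbf X';\mathbf W')+H(\mathbf T+\mathbf X'|\mathbf W')\ge I(\mathbf X';\mathbf G\mathbf X'+\mathbf N)+H(\mathbf T|\mathbf W).$$
In the last step, the information equals $I(\mathbf T,\mathbf X';\mathbf W')\ge I(\mathbf X';\mathbf W'|\mathbf T)$, and the entropy was further conditioned on $\mathbf X'$. Optimizing over $\mathbf X'$ proves the middle inequality.

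Finally, let $\bar U$ be the average of $j+1$ fair bits. Its mutual information with one of these bits is $B_{j+1}-B_j=\log2-\mathbb E\,h_2(\bar U)$, where $h_2$ is the binary entropy. Since $h_2(u)\ge4u(1-u)\log2$, this is at most $(\log2)/(j+1)$. Take $j=\lfloor\sqrt{(\log2)/\epsilon}\rfloor$. ∎

## IV. Wiretapping Scenarios With Large Total Secrecy

### A. Two Receivers

**Proposition 3.** For every sufficiently small $\epsilon>0$ there are spectra $S^{\mathrm B}$ and $S^{\mathrm E}$ with
$$C_{\mathrm M}(S^{\mathrm B},S^{\mathrm E})\ge\log2-\epsilon,\qquad C_{\mathrm M}(S^{\mathrm E},S^{\mathrm B})\ge\frac{\sqrt\epsilon}{40}.$$
The first rate is achieved by the i.u.d. source. Consequently, Proposition 2 is sharp up to a constant factor as $\epsilon\to0$, and $\Sigma(2,m)>\log2$ for all sufficiently large $m$.

We give Eve a weak moving average of length about $\epsilon^{-1/2}$. She learns $O(\epsilon)$ per symbol from an i.u.d. input, but she can read the signs of long pulses. The difficulty is that Bob must be nearly blind to these pulses and still decode almost all of an i.u.d. input.

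The following criterion handles the second requirement. It combines the cutoff rate with the minimum-phase factorization familiar from [13].

**Lemma 2.** Let $\Gamma=\exp\langle\log(\log2+S/2)\rangle$. If $\Gamma\ge1$, the information rate of the i.u.d. source at a receiver with spectrum $S$ is at least $\log2-3e^{-\Gamma}$.

*Proof:* See Appendix B. ∎

We therefore need a pulse that tiles the time axis and whose spectrum is very small on a large set. The Chinese remainder theorem, a standard source of tilings of the integers (see, e.g., [14]), provides one.

Let $r\ge2$, let $q_1,\dots,q_r$ be the first $r$ primes, and let $q$ be their product. For a multiple $M\ge4rq$ of $4q$, define
$$p(D)=\frac{1-D^M}{1-D^q}\prod_{j=1}^r\frac{1-D^q}{1-D^{q/q_j}}.\tag{4}$$
We write $|p|$ for $|p(e^{i\omega})|$.

**Lemma 3.** The polynomial $p$ has coefficients in $\{0,1\}$. Its exponents form a complete residue system modulo $M$ and include every integer in $[M/4,M)$. Moreover,
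$$\big\langle\log(1+|p|^{-2})\big\rangle\ge\frac{r-2}{\pi}-\frac23\log2.$$

*Proof:* The exponents of the product over $j$ are $c=\sum_ja_jq/q_j$ with $0\le a_j<q_j$. They lie in $[0,rq)$ and represent every residue modulo $q$ once. The exponents of $p$ are $c+aq$ with $0\le a<M/q$. They represent every residue modulo $M$ once and include all of $[rq,M)$.

Put $z=e^{i\omega}$ and $\Omega=\{\omega:|1-z^q|\le1\}$. This set has normalized measure $1/3$, and
$$\mu:=-\big\langle\mathbb 1_\Omega\log|1-z^q|\big\rangle\ge\frac1\pi\int_0^1(-\log\theta)\,d\theta=\frac1\pi.$$
The shift $\omega\mapsto\omega+2\pi/q$ preserves $\Omega$ and multiplies $z^{q/q_j}$ by a primitive $q_j$-th root of unity. Average over $q_j$ successive shifts and use $\prod_{\zeta^{q_j}=1}(1-\zeta y)=1-y^{q_j}$. This gives
$$\big\langle\mathbb 1_\Omega\log|1-z^{q/q_j}|\big\rangle=-\mu/q_j.$$
Hence, by (4),
$$\langle\mathbb 1_\Omega\log|p|\rangle\le\tfrac13\log2-\mu\Big(r-1-\sum_j\frac1{q_j}\Big)\le\tfrac13\log2-\frac{r-2}{2\pi}.$$
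The claim follows from $\log(1+|p|^{-2})\ge-2\,\mathbb 1_\Omega\log|p|$. ∎

*Proof of Proposition 3:* Take $r=\lceil\pi(5+\log\log(6/\epsilon))\rceil$. Since $q\le2^{r^2}$, we have $4rq=\epsilon^{-o(1)}$. For small $\epsilon$ we can therefore choose an admissible $M$ with $3\le M\sqrt\epsilon\le4$. Give Eve the channel
$$g^{\mathrm E}(D)=4M^{-3/2}\,(1+D+\dots+D^{M/2-1}).$$
For $\eta>0$, the Weierstrass theorem gives an even trigonometric polynomial $S^{\mathrm B}$ with
$$\frac1{10(|p|^2+\eta)}\le S^{\mathrm B}\le\frac1{5(|p|^2+\eta)}.$$

*The forward direction.* We have $\log2+S^{\mathrm B}/2\ge\frac1{20}\big(1+(|p|^2+\eta)^{-1}\big)$. Also $2/\pi+\frac23\log2+\log20<5$. By Lemma 3 and monotone convergence, we can fix $\eta$ so small that Bob's constant in Lemma 2 satisfies
$$\Gamma\ge e^{r/\pi-5}\ge\log(6/\epsilon).$$
The i.u.d. source then gives Bob a rate of at least $\log2-\epsilon/2$. By (G2), it gives Eve at most $4/M^2<\epsilon/2$.

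*The reverse direction.* Let $U_b$, $b\in\mathbb Z$, be i.u.d. signs, and transmit the coefficients of $\sum_bU_bD^{bM}p(D)$. By Lemma 3 this is a $\pm1$ sequence, and it equals $U_b$ whenever $t-bM\in[M/4,M)$.

Each of Eve's $M/4$ outputs with $t-bM\in[3M/4,M)$ is therefore $2U_b/\sqrt M$ plus noise. So she sees each $U_b$ through a separate Gaussian channel with signal-to-noise ratio one. The mutual information of this channel is at least its cutoff rate, $\log2-\log(1+e^{-1/2})>1/5$. Her information rate is thus at least $1/(5M)$.

The source has average power spectrum $|p|^2/M$. By (G2), Bob's information rate is at most
$$\frac{\langle S^{\mathrm B}|p|^2\rangle}{2M}\le\frac1{10M}.$$
A uniform random shift in $\{0,\dots,M-1\}$ makes the source stationary and changes neither rate. Lemma 1(c) now gives $C_{\mathrm M}(S^{\mathrm E},S^{\mathrm B})\ge1/(10M)\ge\sqrt\epsilon/40$. ∎

### B. Many Receivers

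**Proposition 4.** As $\kappa=\min\{k,m+1\}\to\infty$,
$$\Sigma(k,m)=\big(\tfrac12+o(1)\big)\log\kappa.$$

The upper bound is in Proposition 1. For the lower bound we assign each receiver a fraction $1/k$ of the frequencies. By concentrating her power there, Alice gains a factor $k$ in signal-to-noise ratio, which is worth about $(\log k)/(2k)$ per symbol.

She must then turn this narrowband signal $\mathbf v$ into a binary input without revealing it on the other frequencies. Independent symbols with means $v_t$ have variances $1-v_t^2$, so their quantization error carries information about $\mathbf v$. The next lemma removes this dependence, up to any fixed order and a small error, from the part of the error that passes a common filter.

Fix integers $d,A\ge1$, and put
$$\gamma=d^3+3d+3,\qquad f(D)=2^{-A}(1-D)^A.$$
For a large integer $\ell$, let $L=\ell^2$, and let $\mathbf F$ be the $(L+A)\times L$ matrix of convolution with $f$. Call $\mathcal J=\{t:d\ell<t\le L-d\ell\}$ the *core* of the block $\{1,\dots,L\}$.

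**Lemma 4 (One-bit dither).** Let $\ell$ be sufficiently large in terms of $d$ and $A$. For every $\mathbf v\in\mathbb R^L$ supported on $\mathcal J$ with $\|\mathbf v\|_\infty\le\ell^{-\gamma}$, there is a distribution $P_{\mathbf v}$ on $\{\pm1\}^L$ with the following properties.

1. $P_{\mathbf v}$ is continuous in $\mathbf v$, and $P_{\mathbf 0}$ is uniform.
2. If $\mathbf X\sim P_{\mathbf v}$ and $\mathbf U\sim P_{\mathbf 0}$, then every mixed moment of $\mathbf F(\mathbf X-\mathbf v)$ of order at most $d$ is within $\ell^{-A}$ of the corresponding moment of $\mathbf F\mathbf U$.

*Proof:* See Appendix C. ∎

The amplitude exponent $\gamma$ does not depend on $A$. We can therefore make the moment error $1/k$ while losing only a factor of about $k^{\gamma/A}$ in amplitude. Matching moments limits the leakage through a known bound for Gaussian mixtures (see [15] for the scalar case).

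**Lemma 5.** Let $\mathbf R,\mathbf R'$ be random vectors of norm at most one, with $\mathbb E\mathbf R'=\mathbf 0$. Then
$$\mathrm{KL}(\mathbf R+\mathbf N\,\|\,\mathbf R'+\mathbf N)\le\sqrt e\,\sum_{j\ge1}\frac1{j!}\big\|\mathbb E\mathbf R^{\otimes j}-\mathbb E\mathbf R'^{\otimes j}\big\|_2^2.$$

*Proof:* Let $\psi,\psi'$ be the two densities and $\varphi$ the density of $\mathbf N$. Jensen's inequality gives $\psi'\ge e^{-1/2}\varphi$. The divergence is at most $\int(\psi-\psi')^2/\psi'\le\sqrt e\int(\psi-\psi')^2/\varphi$. The last integral equals $\iint e^{\mathbf a\cdot\mathbf a'}d\sigma(\mathbf a)\,d\sigma(\mathbf a')$, where $\sigma$ is the difference of the laws of $\mathbf R$ and $\mathbf R'$. Expand the exponential. ∎

*Proof of Proposition 4:* See Appendix D. ∎

### C. Discussion

The proof of Proposition 1 shows that at most $m+1$ receivers can have positive secrecy capacity against the others. For $m=0$ this is the memoryless fact recalled in [1].

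Example 1 of [1] has a positive secure rate although Eve has the larger water-pouring capacity. If capacities are compared under the BPSK constraint, Proposition 1 limits this effect: $C(S')\ge C(S)$ implies that $C_{\mathrm s}(S,S')$ is at most $3/4$ bit.

Proposition 4 also holds for every fixed PAM alphabet. A sum of $k$ independent PAM symbols lies in an arithmetic progression and has variance $O(k)$, so its entropy is at most $\frac12\log k+O(1)$. This replaces (1). For the lower bound, Alice uses two antipodal points.

The constructions are asymptotic and need long channels. The excess over one bit guaranteed by Proposition 3 is numerically very small.

## V. Conclusion

For BPSK over Gaussian ISI channels, nearly one secret bit in one direction limits the reverse direction by a square-root law, and the exponent is sharp. With many receivers and sufficient memory, the largest total secrecy capacity has the same leading term as the sum capacity of the binary adder channel.

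Two questions are left open. We have shown that $\sup_m\Sigma(2,m)$ is greater than 1 bit and at most 1.5 bits, but we have not found its value. We also do not know whether the total is unbounded in $k$ when Alice is restricted to Markov sources without prefixing.

## Appendix A: Proof of Lemma 1

(a) Adding or deleting one output $Y_t$ changes the information about $V$ by at most $I(\mathbf X;Y_t)$, which is bounded by (G2). Changing the boundary convention affects a bounded number of outputs. In particular, replacing linear by circular convolution changes each mutual information by $O(1)$. The circular receiver has Gram matrix $\mathbf C_n(S)$, so by (G1) it is equivalent to $\mathbf Y_S$.

Let $a_n$ be the supremum in the statement. For any sequence of codes, the secrecy criterion implies that Eve's information about the message is $o(n)$ [16, Prop. 1]. Fano's inequality, with $V$ the message, then gives $C_{\mathrm s}\le\liminf a_n/n$.

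Conversely, let $m$ bound all the memory lengths, and follow each block of $n$ inputs by $m$ symbols $+1$. This produces a memoryless wiretap channel with input alphabet $\{\pm1\}^n$. On such a channel every rate below $I(V;\mathbf Y)-I(V;\mathbf Z)$ is achievable [17], also with continuous outputs and our secrecy criterion [16]. Here $V$ can be taken finite by Carathéodory's theorem. Thus $C_{\mathrm s}\ge(a_n-O(1))/(n+m)$ for all $n$, which proves (a).

(b) This follows from (a) and (G1).

(c) We use the Markov approximation of Chen and Siegel [18]. Information rates are affine under mixtures of sources. By mixing with the i.u.d. source with a small weight, we may assume that every finite word has positive probability. The Markov source of order $\nu$ with the same $(\nu+1)$-dimensional marginals is then ergodic and aperiodic.

Let $Y$ and $Z$ be the stationary outputs of Bob and Eve. Up to a constant, the secure rate is $\bar H(X)-\bar H(X|Y)-\bar h(Z)$, where bars denote rates. The Markov approximation does not decrease $\bar H(X)$. By subadditivity, the other two rates are the infima over $n$ of $\frac1nH(X_1^n|Y_1^n)$ and $\frac1nh(Z_1^n)$. For fixed $n$, these quantities are the same for both sources once $\nu\ge n+m$. Hence the lower limit of the Markov secure rates as $\nu\to\infty$ is at least the given secure rate. ∎

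## Appendix B: Proof of Lemma 2

Write $S=|g|^2$ with $g$ real. As in Appendix A, we may use the full convolution of $g$ with $n$ inputs padded by zeros. Mutual information is at least the cutoff rate [19, Sec. 5.6], so
$$I(\mathbf X;\mathbf Y)\ge-\log\sum_{\mathbf x,\mathbf x'}4^{-n}e^{-\|g*(\mathbf x-\mathbf x')\|^2/8}.$$
Each $\mathbf e\in\{0,\pm1\}^n$ equals $(\mathbf x-\mathbf x')/2$ for $2^{n-\|\mathbf e\|^2}$ pairs. Extending the sum to all integer vectors gives
$$I(\mathbf X;\mathbf Y)\ge n\log2-\log\sum_{\mathbf e\in\mathbb Z^n}\exp\big(-\|\mathbf e\|^2\log2-\tfrac12\|g*\mathbf e\|^2\big).$$

Factor $\log2+S/2=|a|^2$, where the real polynomial $a$ has no zero in the closed unit disc. Jensen's formula gives $a_0^2=\Gamma$. The quadratic form in the exponent is
$$\|a*\mathbf e\|^2\ge\sum_{t=1}^n(a_0e_t+a_1e_{t-1}+\cdots)^2.$$
By Poisson summation, $\sum_{j\in\mathbb Z}e^{-\Gamma(j+y)^2}\le\sum_{j\in\mathbb Z}e^{-\Gamma j^2}$ for all real $y$. For $\Gamma\ge1$ the right side is at most $1+3e^{-\Gamma}$. Summing over $e_n,e_{n-1},\dots,e_1$ in this order bounds the lattice sum by $(1+3e^{-\Gamma})^n$. ∎

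## Appendix C: Proof of Lemma 4

Implied constants depend only on $d$ and $A$.

*Step 1: Vectors that the filter nearly annihilates.* Fix a smooth function $w$ supported in $(-1,1)$, with $w(0)=1$ and $|w|\le1$. Let $\ell<t\le L-\ell$, and let $\mathcal T$ be a set of fewer than $d$ indices, not containing $t$. Define $\mathbf u\in\mathbb R^L$ by
$$u_s=\phi\Big(\frac{s-t}{\ell}\Big),\qquad\phi(y)=w(y)\prod_{t'\in\mathcal T}\Big(1+\frac{\ell y}{t-t'}\Big).$$
Then $u_t=1$, and $\mathbf u$ vanishes on $\mathcal T$ and at distance $\ell$ or more from $t$. Its $A$-th differences are at most $\ell^{-A}\|\phi^{(A)}\|_\infty=O(\ell^{d-1-A})$. Therefore
$$\|\mathbf u\|_1=O(\ell^d),\qquad\|\mathbf F\mathbf u\|_1=O(\ell^{d-A}).\tag{5}$$

*Step 2: Removing repeated variables.* We work with power series in $\boldsymbol\xi=(\xi_1,\dots,\xi_L)$ and discard all terms of degree greater than $d$. Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$. Let $\|Q\|_{\mathbf F}$ be the same sum for $Q(\mathbf F^{\mathsf T}\boldsymbol\zeta)$, viewed as a polynomial in $\boldsymbol\zeta$. Both are submultiplicative. Every column of $\mathbf F$ has absolute sum one, so $\|Q\|_{\mathbf F}\le\|Q\|$. Also, $\|\mathbf u\cdot\boldsymbol\xi\|_{\mathbf F}=\|\mathbf F\mathbf u\|_1$.

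Consider a monomial whose indices lie in $(\ell,L-\ell]$, and process its factors one at a time. The factors already processed have been replaced by a combination of multilinear monomials. Take one of these, and let $\xi_t$ be the next factor.

If $t$ does not occur in that monomial, keep $\xi_t$. Otherwise let $\mathcal T$ be the set of its other indices, take $\mathbf u$ from Step 1, and write
$$\xi_t=\mathbf u\cdot\boldsymbol\xi-\sum_{s\ne t}u_s\xi_s.$$
Drop the term $\mathbf u\cdot\boldsymbol\xi$. The remaining sum avoids all indices of the monomial, so the product is again multilinear.

Extend this procedure linearly. It replaces a polynomial $Q$ by a multilinear polynomial $Q^*$, preserves the degree of each term, and moves indices by less than $\ell$. There are at most $d$ factors, so (5) gives
$$\|Q^*\|=O(\ell^{d^2})\|Q\|,\qquad\|Q-Q^*\|_{\mathbf F}=O(\ell^{d^2+d-A})\|Q\|.\tag{6}$$

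*Step 3: Iteration.* With $\tanh$ applied to each coordinate, define
$$Q_1=e^{\mathbf v\cdot\boldsymbol\xi}-1,\qquad Q_{j+1}(\boldsymbol\xi)=Q_j^*(\boldsymbol\xi)-Q_j^*(\tanh\boldsymbol\xi).$$
By induction, the terms of $Q_j$ have degree at least $j$, and their indices are within $(j-1)\ell$ of $\mathcal J$. So Step 2 applies for $j\le d$, and $Q_{d+1}=0$. Moreover, $\|Q_1\|=O(\ell^{2-\gamma})$ and $\|Q_{j+1}\|=O(\|Q_j^*\|)$.

Put $\Lambda=\sum_{j\le d}Q_j^*$ and $E=\sum_{j\le d}(Q_j-Q_j^*)$. Telescoping gives
$$1+\Lambda(\tanh\boldsymbol\xi)=e^{\mathbf v\cdot\boldsymbol\xi}-E(\boldsymbol\xi).\tag{7}$$
By (6) and the choice of $\gamma$,
$$\|\Lambda\|=O(\ell^{d^3+2-\gamma})=O(\ell^{-3d-1}),\qquad\|E\|_{\mathbf F}=O(\ell^{-2d-1-A}).$$

*Step 4: The distribution.* The polynomial $\Lambda$ is multilinear and has no constant term, and $\|\Lambda\|\le1$ for large $\ell$. Hence
$$P_{\mathbf v}(\mathbf x)=2^{-L}\big(1+\Lambda(\mathbf x)\big)$$
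is a probability distribution. It is polynomial in $\mathbf v$ and uniform at $\mathbf v=\mathbf 0$. Its moment generating function is $(1+\Lambda(\tanh\boldsymbol\xi))\prod_t\cosh\xi_t$. By (7), up to degree $d$,
$$\mathbb E\,e^{\boldsymbol\xi\cdot(\mathbf X-\mathbf v)}-\mathbb E\,e^{\boldsymbol\xi\cdot\mathbf U}=-E(\boldsymbol\xi)\,e^{-\mathbf v\cdot\boldsymbol\xi}\prod_t\cosh\xi_t.$$
We have $\|e^{-\mathbf v\cdot\boldsymbol\xi}\|=O(1)$ and $\|\prod_t\cosh\xi_t\|\le(L+1)^d=O(\ell^{2d})$. So the right side has $\|\cdot\|_{\mathbf F}$-norm $O(\ell^{-A-1})$.

After the substitution $\boldsymbol\xi=\mathbf F^{\mathsf T}\boldsymbol\zeta$, its coefficients are the moment differences in the lemma, divided by factors of at most $d!$. These differences are therefore at most $\ell^{-A}$ for large $\ell$. ∎

## Appendix D: Proof of Proposition 4

Only the lower bound remains. Fix $d\ge4$ and $A\ge4\gamma+8$. Implied constants depend only on $d$ and $A$. For large $k$, put
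$$\ell=\lceil k^{1/A}\rceil,\qquad L=\ell^2,\qquad\lambda=\frac{k^{-1/(d+1)}}{16L},\qquad s=k\,\ell^{-2\gamma-2}.$$

*Step 1: The receivers.* Let $\Psi_i$ be the circular convolution of the indicator of $\{(i-1)\pi/k\le|\theta|<i\pi/k\}$ with the probability density proportional to
$$\big(\sin(k\ell\theta/2)/\sin(\theta/2)\big)^{2A}.$$
Then $\Psi_i\in\mathcal P_{Ak\ell}$ and $\sum_i\Psi_i=1$. The density has mass $O(\ell^{1-2A})\le1/k$ on $|\theta|\ge\pi/(dk)$. Hence $\Psi_i\ge1-1/k$ on
$$\mathcal A_i=\big\{\theta:(i-1+1/d)\pi/k\le|\theta|\le(i-1/d)\pi/k\big\}\pmod{2\pi}.$$
Define
$$S_i(\omega)=\lambda\,|f(e^{i\omega})|^2\,\Psi_i(L\omega),\qquad i=1,\dots,k.$$
These spectra have degree $O(k^{1+3/A})$. Fix $i$, and let $S'=\sum_{j\ne i}S_j$.

*Step 2: The input.* Let $n$ be a multiple of $L$, large in terms of $k$, and split vectors into blocks of length $L$, indexed by $b$. Let $\boldsymbol\Pi$ be the circulant projection onto the frequencies with $L\omega\in\mathcal A_i$. It is a function of the cyclic shift by $L$, so it acts separately and identically on the $L$ interleaved subsequences. In particular, it commutes with the coordinate projection $\mathbf J$ onto the cores of the blocks. The rank $\Delta$ of $\boldsymbol\Pi\mathbf J$ satisfies
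$$\frac\Delta n\to\frac{(1-2d/\ell)(1-2/d)}{k}\quad(n\to\infty),\tag{8}$$
and so $\Delta\ge n/(4k)$.

Let $\mathbf V$ be centered Gaussian with covariance $s\boldsymbol\Pi\mathbf J$. Each coordinate has variance at most $s/k=\ell^{-2\gamma-2}$. Form $\tilde{\mathbf V}$ by replacing with zero every block that has an entry larger than $\ell^{-\gamma}$ in absolute value. A block is replaced with probability at most $2Le^{-\ell^2/2}$. By the Cauchy–Schwarz inequality, for large $k$,
$$\mathbb E\|\mathbf V-\tilde{\mathbf V}\|^2\le n/k.\tag{9}$$
Given $\mathbf V$, draw the blocks $\mathbf X_b\sim P_{\tilde{\mathbf V}_b}$ independently, and put $\mathbf W=\mathbf X-\tilde{\mathbf V}$.

Let $\mathbf F_n$ denote circular convolution with $f$. Both $\mathbf F$ and $\mathbf F_n$ are contractions. Each output of $\mathbf F_n$ involves at most two blocks, so for all $\mathbf w\in\mathbb R^n$,
$$\|\mathbf F_n\mathbf w\|^2\le2\sum_b\|\mathbf F\mathbf w_b\|^2.\tag{10}$$

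*Step 3: The leakage.* Let $\mathbf G=\mathbf C_n(\sqrt{S'})$. The coalition's observation can be realized as the sum of
$$\mathbf Z_1=\mathbf G\tilde{\mathbf V}+\mathbf N_1/\sqrt2\quad\text{and}\quad\mathbf Z_2=\mathbf G\mathbf W+\mathbf N_2/\sqrt2.$$
These are conditionally independent given $\mathbf V$, so $I(\mathbf V;\mathbf Y_{S'})\le I(\mathbf V;\mathbf Z_1)+I(\mathbf V;\mathbf Z_2)$.

We have $S'\le1$ everywhere, and $S'\le1/k$ on the frequencies occupied by $\mathbf V$. Since $\mathbb E\|\mathbf V\|^2\le n$, (G2) and (9) give $I(\mathbf V;\mathbf Z_1)\le4n/k$.

Next, $S'\le\lambda|f|^2$. By (10) and (G1), $\mathbf Z_2$ is a degraded version of $(2\sqrt\lambda\,\mathbf F\mathbf W_b+\mathbf N_b)_b$. Conditionally on $\mathbf V$, apply Lemma 5 to
$$\mathbf R=2\sqrt\lambda\,\mathbf F\mathbf W_b,\qquad\mathbf R'=2\sqrt\lambda\,\mathbf F\mathbf U,$$
with $\mathbf U$ uniform on $\{\pm1\}^L$. Both vectors have squared norm at most $16\lambda L=k^{-1/(d+1)}$.

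- For $j>d$, the squared difference of the $j$-th moment tensors is therefore at most $4/k$.
- For $j\le d$, Lemma 4 bounds it by $(L+A)^d\ell^{-2A}=O(1/k)$.

So each block has conditional divergence $O(1/k)$ from a fixed law. The blocks are conditionally independent, and $I(\mathbf V;\mathbf Z_2)$ is at most the sum of the expected divergences. Thus
$$I(\mathbf V;\mathbf Y_{S'})=O(n/k).\tag{11}$$

*Step 4: The intended receiver.* On the frequencies of $\boldsymbol\Pi$ we have $S_i\ge\lambda|f|^2/2$. By (G1), receiver $i$ can simulate $\boldsymbol\Pi\mathbf F_n\mathbf X+\sqrt{2/\lambda}\,\mathbf N$. Let $\mathbf P$ be the orthogonal projection onto the range of $\mathbf F_n\boldsymbol\Pi\mathbf J$, which lies in the range of $\boldsymbol\Pi$. Applying $\mathbf P$ yields $\mathbf F_n\mathbf V+\boldsymbol\Theta$, where
$$\boldsymbol\Theta=\mathbf P\mathbf F_n(\tilde{\mathbf V}-\mathbf V+\mathbf W)+\sqrt{2/\lambda}\,\mathbf P\mathbf N.$$

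Different cores are more than $A$ positions apart. On vectors supported on the cores, the Gram matrix of $\mathbf F_n$ is therefore $\mathbf I\otimes\mathbf F_{\mathcal J}^{\mathsf T}\mathbf F_{\mathcal J}$, where $\mathbf F_{\mathcal J}$ consists of the columns indexed by $\mathcal J$. This matrix $\mathbf F_{\mathcal J}$ has a triangular $|\mathcal J|\times|\mathcal J|$ submatrix with diagonal entries $2^{-A}$. The Cauchy–Binet formula gives $\det(\mathbf F_{\mathcal J}^{\mathsf T}\mathbf F_{\mathcal J})\ge4^{-A|\mathcal J|}$.

The range of $\boldsymbol\Pi\mathbf J$ is the tensor product of a subspace of $\mathbb R^{n/L}$ with $\mathbb R^{\mathcal J}$. It follows that $\mathbf P$ has rank $\Delta$ and that, with entropy taken in its range,
$$h(\mathbf F_n\mathbf V)\ge\frac\Delta2\log(2\pi e\,s\,4^{-A}).$$

To bound $\boldsymbol\Theta$, write $\mathbf W=\bar{\mathbf W}+\mathbf W'$ with $\bar{\mathbf W}=\mathbb E[\mathbf W|\mathbf V]$. The first-order case of Lemma 4 and (10) give $\|\mathbf F_n\bar{\mathbf W}\|^2=O(n/k^2)$. The covariance of $\mathbf W'$ is block diagonal, and each block has trace at most $L$. Hence $\mathbb E\|\mathbf P\mathbf F_n\mathbf W'\|^2\le L\Delta$. Together with (9), this gives
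$$\mathbb E\|\boldsymbol\Theta\|^2=O(n/k+L\Delta+\Delta/\lambda)=O(\Delta/\lambda).$$
The Gaussian maximum-entropy bound now yields
$$I(\mathbf V;\mathbf Y_{S_i})\ge h(\mathbf F_n\mathbf V)-h(\boldsymbol\Theta)\ge\frac\Delta2\big(\log(s\lambda)-O(1)\big).\tag{12}$$

*Step 5: The total.* Insert (8), (11), and (12) into Lemma 1(a), and sum over $i$. Since $s\lambda=k^{1-1/(d+1)}\ell^{-2\gamma-4}/16$,
$$\sum_{i=1}^kC_{\mathrm s}\Big(S_i,\sum_{j\ne i}S_j\Big)\ge\frac12\Big(1-\frac2d\Big)\Big(1-\frac1{d+1}-\frac{2\gamma+4}A\Big)\log k-O(1).$$

For general $(k,m)$, apply this construction to $\lfloor\kappa^{1-3/A}\rfloor$ of the receivers and give the others the zero spectrum. The memory is $O(\kappa^{1-9/A^2})$, which is at most $m$ for large $\kappa$. Therefore
$$\liminf_{\kappa\to\infty}\frac{\Sigma(k,m)}{\log\kappa}\ge\frac12\Big(1-\frac2d\Big)\Big(1-\frac1{d+1}-\frac{2\gamma+4}A\Big)\Big(1-\frac3A\Big).$$
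Let $A\to\infty$ and then $d\to\infty$. ∎
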